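\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\epi}{\mathop{\rm epi}}
\newcommand{\err}{\mathop{\rm err}}
\newcommand{\KL}{{\rm KL}}
\def\N{\mathbb{N}}
\def\X{\mathbb{X}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\A{\mathcal{A}}
\def\RR{\overline{\mathbb{R}}}
\def\eps{\varepsilon}

\begin{document}

\begin{center}
\begin{large}
{\bf The Minimax Cost of Minimizing Convex Expectation Functions\\ under Varying Measures and Integrands}
\end{large}

\vskip 0.4truecm
Claude. Autonomous unpublished manuscript
\end{center}

\vskip 0.3truecm

\noindent {\bf Abstract}. We study the minimization of an expectation function with a convex, Lipschitz continuous integrand on a Hilbert space when the integrand can only be approximated. For a sampled scenario, an approximation with uniform error at most $\delta$ is available at cost $c(\delta)$, and only these costs are counted. For balls of any finite or infinite dimension, any nonincreasing $c\ge 1$, and any bound on the expected cost, we determine the minimax optimization error up to absolute constants. If $c(\delta)=\delta^{-\gamma}$ with $0<\gamma<2$, then accuracy $\eps$ on the $d$-dimensional unit ball has cost of order $\min\{d^{\gamma/2}\eps^{-2},\eps^{-2-\gamma}\}$. On an ellipsoid with semi-axes $j^{-s}$, and for any $\gamma>0$, the cost is of order $\eps^{-\max\{2,p\}}$ provided that $p=\gamma+2/(2s+1)$ differs from $2$. Approximating the expectation function itself on this ellipsoid has cost of order at least $\eps^{-\gamma-1/s}$. The upper bounds rest on an affine minorant that is computed from an approximation and serves every convex function compatible with it.

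\vskip 0.2truecm

\baselineskip=15pt

\section{Introduction}

Epi-convergence certifies that a sequence of approximating optimization problems has the intended limit \cite{VaAn}. For expectation functions, Feinberg, Kasyanov, and Royset \cite{FKR} give conditions under which it holds when the probability and the integrand are approximated at the same time, as happens when sampling is combined with a sieve or with the numerical solution of a differential equation. Convergence does not tell how the two approximations should be combined. Accurate integrands are expensive, and each scenario needs its own. In this paper, we determine, for convex Lipschitz integrands on balls and on ellipsoids with polynomially decaying semi-axes, how small an optimization error any combination can guarantee with a given budget.

The case of exact integrands is classical. On a ball of any dimension, accuracy $\eps$ takes on the order of $\eps^{-2}$ scenarios \cite{NY,Agarwal}, even though uniform estimation of the expectation function takes a number that grows with the dimension \cite{SSSS,Feldman}; see \cite{CLY} for the sample size needed by sample average approximations. Suppose now that an approximation with error $\delta$ costs $\delta^{-\gamma}$. Using one tolerance throughout leads to the cost $\eps^{-2-\gamma}$. Multilevel Monte Carlo \cite{Heinrich,Giles,RheeGlynn} combines many coarse approximations with a few accurate ones and, for $\gamma\ne2$, estimates a single expectation at cost $\eps^{-\max\{2,\gamma\}}$. Lower bounds for related quadrature problems are given in \cite{CDMR}. Two routes lead from there to optimization. The first minimizes a multilevel estimate of the whole function \cite{Sinha}. In dimension $d$, a covering argument then gives the cost $d\eps^{-\max\{2,\gamma\}}$ up to logarithms. The second applies the multilevel idea to gradients \cite{Frikha,DM,HCH}; see \cite{Baumgarten,PaingJacot} for recent multilevel methods. It needs gradients at consecutive levels to be close, which does not follow from closeness of nonsmooth integrands. For instance, $|x-\delta|$ and $|x+\delta|$ differ by at most $2\delta$, while their derivatives at zero differ by $2$.

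We assume only that the integrands are close. Theorem~\ref{th:ball} gives one formula for the minimax error on a ball, valid for all dimensions, cost functions, and budgets. For $\gamma<2$, it shows that the price of the dimension is $d^{\gamma/2}$ rather than $d$, and that multiple levels cease to help when $d$ reaches $\eps^{-2}$. Theorem~\ref{th:compact} treats compact sets in infinite dimensions. For an ellipsoid with semi-axes $j^{-s}$, the optimal exponent is $\max\{2,\gamma+2/(2s+1)\}$. A single tolerance cannot improve on the exponent $2+\gamma$, and an estimate of the expectation function cannot improve on $\gamma+1/s$. To our knowledge, both theorems are new. They concern the cost of information: arithmetic is not counted, and the optimal method works with probabilities on nets that can be exponentially large.

The setting is as follows. Let $\X$ be a separable real Hilbert space, let $X\subset\X$ be nonempty, bounded, closed, and convex, and let $c:(0,+\infty)\to[1,+\infty]$ be nonincreasing. An {\em instance} consists of a probability space $(\Xi,\mathcal F,P)$ and functions $\{f,f^\delta:\Xi\times X\to\R,\ \delta>0\}$ such that:
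\begin{itemize}
\item[{\rm(i)}] $f(\xi,\cdot)$ is convex and $1$-Lipschitz for each $\xi$, and $f(\cdot,x)$ is integrable for each $x$;
\item[{\rm(ii)}] $f^\delta(\xi,x)$ is continuous in $x$ and measurable in $(\delta,\xi)$, and $|f^\delta-f|\le\delta$ on $\Xi\times X$.
\end{itemize}
Any other Lipschitz modulus can be absorbed into the norm. The expectation function is
\[
F(x):=\E^P\big[f(\xi,x)\big],\quad x\in X.
\]

Let $\xi_1,\xi_2,\dots$ be independent scenarios with distribution $P$. A {\em query} $(i,\delta)$ returns the function $f^\delta(\xi_i,\cdot)$ at cost $c(\delta)$. A {\em method} knows $X$ and $c$ but not the instance. It makes queries according to measurable rules, adaptively and possibly at random, and then returns a point $\hat x\in X$. It has {\em budget} $B$ if its expected total cost is at most $B$ on every instance. The minimax error is
\[
\err(X,B):=\inf_{\text{methods with budget }B}\ \ \sup_{\text{instances}}\ \Big(\E\big[F(\hat x)\big]-\inf_XF\Big).
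\]

Section 2 collects auxiliary facts. Section 3 states and proves the lower and upper bounds, and Section 4 applies them. One lemma is proved in the appendix.

\section{Preliminaries}

Let $\RR:=[-\infty,+\infty]$. For $h:X\to\RR$, the {\em Pasch-Hausdorff envelope} with parameter one is
\[
h_1(x):=\inf_{z\in X}\big\{h(z)+\|x-z\|\big\},\quad x\in\X.
\]
If $\phi:X\to\R$ is convex and $1$-Lipschitz, then $\phi_1$ is a convex $1$-Lipschitz extension of $\phi$. Hence $\phi$ has a {\em tangent} at each $x\in X$, that is, an affine function $t$ with slope of norm at most one, $t\le\phi$ on $X$, and $t(x)=\phi(x)$.

The envelope also converts epigraphical errors into uniform ones. Suppose that the Hausdorff distance between $\epi h$ and $\epi\phi$, in the norm $\|x\|+|\alpha|$ on $\X\times\R$, is at most $\delta$. The distance from $(x,\phi(x))$ to $\epi h$ is at most $\delta$, so $h_1\le\phi+\delta$ on $X$. The distance from each point of $\epi h$ to $\epi\phi$ is at most $\delta$, so $h\ge\phi-\delta$ and then $h_1\ge\phi-\delta$ on $X$. Thus
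\begin{equation}\label{eq:epi}
\sup_X|h_1-\phi|\le\delta .
\end{equation}
Our setting therefore accommodates discontinuous, nonconvex, and extended real-valued approximations, such as those produced by sieves.

We write $\KL(\nu,\mu)$ for the relative entropy of a probability $\nu$ with respect to a probability $\mu$. We use its chain rule, the fact that it does not increase under measurable maps, and Pinsker's inequality
\begin{equation}\label{eq:pinsker}
\big|\E^\nu[w]-\E^\mu[w]\big|\le\sup|w|\,\sqrt{2\KL(\nu,\mu)} .
\end{equation}

All bounds below are expressed through the quantity
\[
I(k,a,B):=\int_0^a\min\Big\{1,\sqrt{k\,c(\delta)/B}\Big\}\,d\delta,\qquad k,a,B>0 .
\]
Clearly, $0<I(k,a,B)\le a$, and tripling $k/B$ increases $I$ by a factor of at most $\sqrt3$. Since $c$ is nonincreasing,
\begin{equation}\label{eq:I}
I(k,a,B)=a\ \text{ if }\ kc(a)\ge B,\qquad I(k,a,B)\ge a\sqrt{kc(a)/B}\ \text{ if }\ kc(a)\le B .
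\end{equation}
The following lemma is the usual multilevel allocation \cite{Giles}, written for a general cost function.

\begin{lemma}\label{lm:alloc}{\rm(allocation)}
Let $H,\delta,B>0$, $I:=I(H,\delta,B)$, and $\delta_\ell:=2^{-\ell}\delta$. Let $M\ge0$ be the least integer with $\delta_M\le I$. Then there are positive real numbers $n_\ell$, $0\le\ell<M$, such that
\begin{equation}\label{eq:alloc}
\sum_{\ell<M}n_\ell\, c(\delta_\ell)\le\frac B6,\qquad
\sum_{\ell<M}\frac{\delta_\ell^2}{n_\ell}\le\frac{24I^2}{H},\qquad
\frac{\delta_\ell}{n_\ell}\le\frac{12I}{H}.
\end{equation}
\end{lemma}
\begin{proof}
Set $\beta_\ell:=\sqrt{Hc(\delta_\ell)/B}$. For $\ell<M$, one has $\beta_\ell<1$ because otherwise $I\ge\delta_\ell$. The function integrated in $I$ is at least $\beta_\ell$ on $[\delta_\ell/2,\delta_\ell]$, so $\sum_{\ell<M}\delta_\ell\beta_\ell\le2I$. The numbers $n_\ell:=H\delta_\ell/(12I\beta_\ell)$ satisfy \eqref{eq:alloc}.
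\end{proof}

\section{Main Results}

This section determines the minimax error in two situations. Theorem~\ref{th:ball} concerns balls and arbitrary cost functions. Theorem~\ref{th:compact} concerns compact sets in infinite dimensions and power costs. Both follow from a lower bound, Theorem~\ref{th:lower}, and an upper bound, Theorem~\ref{th:upper}, which hold for general $X$ and $c$.

\begin{theorem}\label{th:ball}{\rm(minimax error on a ball)}
Let $X$ be a closed ball of radius $R>0$ in a space $\X$ of dimension $d\in\N\cup\{+\infty\}$. For every nonincreasing $c:(0,+\infty)\to[1,+\infty]$ and every $B>0$,
\[
\tfrac1{32}\,\mathcal I(B)\le\err(X,B)\le310\,\mathcal I(B),
\]
where
\[
\mathcal I(B):=\max_{k\in\N,\ k\le d}\ \int_0^{R/\sqrt k}\min\Big\{1,\sqrt{k\,c(\delta)/B}\Big\}\,d\delta .
\]
\end{theorem}

\begin{corollary}\label{cor:power}{\rm(power costs)}
In Theorem~\ref{th:ball}, let $R=1$, $B\ge1$, and $c(\delta)=\max\{1,\delta^{-\gamma}\}$ with $\gamma>0$. Set $k:=\min\{d,B^{2/(2+\gamma)}\}$. Up to factors depending only on $\gamma$, $\err(X,B)$ equals
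\[
\frac{k^{\gamma/4}}{\sqrt B}\ \text{ if }\gamma<2,\qquad
\sqrt{\frac kB}\Big(1+\log\frac{\sqrt B}{k}\Big)\ \text{ if }\gamma=2,\qquad
\Big(\frac kB\Big)^{1/\gamma}\ \text{ if }\gamma>2 .
\]
\end{corollary}
\begin{proof}
Let $\bar k:=B^{2/(2+\gamma)}$. For any $k\ge\bar k$, \eqref{eq:I} gives $I(k,k^{-1/2},B)=k^{-1/2}$. For any $k\le\bar k$, the function integrated in $I(k,k^{-1/2},B)$ equals one up to $(k/B)^{1/\gamma}\le k^{-1/2}$ and equals $\sqrt{k/B}\,\delta^{-\gamma/2}$ afterwards. Integration produces the three expressions. Up to constant factors, they are nondecreasing on $[1,\bar k]$ and unaffected by rounding $k$ down. Each equals $\bar k^{-1/2}$ at $\bar k$.
\end{proof}

Thus a small accuracy $\eps$ has cost of order $\min\{d^{\gamma/2}\eps^{-2},\eps^{-2-\gamma}\}$ if $\gamma<2$, and of order $\min\{d\eps^{-\gamma},\eps^{-2-\gamma}\}$ if $\gamma>2$.

We say that $X$ {\em contains a $k$-cube of half-width $a$} if there are $x^0\in\X$ and orthonormal $e_1,\dots,e_k$ such that $x^0+\sum_jt_je_j\in X$ whenever $\max_j|t_j|\le a$.

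\begin{theorem}\label{th:compact}{\rm(minimax error on a compact set)}
Let $c(\delta)=\max\{1,\delta^{-\gamma}\}$ with $\gamma>0$, let $s>0$ and $K\ge1$, and set
\[
p:=\gamma+\frac{2}{2s+1}.
\]
There is a constant $C$, depending only on $\gamma$, $s$, and $K$, such that the following hold for all $B\ge2$.
\begin{itemize}
\item[{\rm(a)}] Suppose that $X$ has diameter at most $K$ and, for each $k\in\N$, is covered by at most $\exp(k)$ sets of diameter at most $Kk^{-s}$. Then
\[
\err(X,B)\le CB^{-1/\max\{2,p\}}\ \text{ if }p\ne2,\qquad
\err(X,B)\le CB^{-1/2}(\log B)^{3/2}\ \text{ if }p=2 .
\]
\item[{\rm(b)}] Suppose that $X$ contains a $k$-cube of half-width $K^{-1}k^{-s-1/2}$ for each $k\in\N$. Then
\[
\err(X,B)\ge C^{-1}B^{-1/\max\{2,p\}} .
\]
\end{itemize}
\end{theorem}

Before proving these theorems, we establish the general bounds. The lower bound uses Assouad's hypercube method \cite{Tsybakov}, as do the bounds for exact integrands. Here the signal is also spread over all levels of accuracy, in such a way that no level yields much information per unit of cost.

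\begin{theorem}\label{th:lower}{\rm(lower bound)}
If $X$ contains a $k$-cube of half-width $a>0$, then $\err(X,B)\ge I(k,a,B)/32$. The bound persists if all $f^\delta(\xi,\cdot)$ are required to be convex and $1$-Lipschitz.
\end{theorem}
\begin{proof}
Write $x_j:=\langle x-x^0,e_j\rangle$ and $\beta(\delta):=\min\{1,\sqrt{kc(\delta)/B}\}$. Let $\ell(\delta)$ be the integer $\ell\ge0$ with $2^{-\ell-1}<\beta(\delta)\le2^{-\ell}$. The function $\ell(\cdot)$ is nondecreasing, and it is bounded by some $\bar\ell$ because $c\ge1$. Let $w_\ell$ be the length of the interval $\{\delta\in(0,a]:\ell(\delta)=\ell\}$. Then
\begin{equation}\label{eq:w}
\sum_\ell w_\ell=a,\qquad\sum_{\ell<\ell(\delta)}w_\ell\le\delta,\qquad
\bar z:=\frac18\sum_\ell2^{-\ell}w_\ell\ge\frac{I(k,a,B)}8 .
\end{equation}

For $\theta\in\{-1,1\}^k$, a scenario is $\xi=(j,\zeta_0,\dots,\zeta_{\bar\ell})$. The index $j$ is uniform on $\{1,\dots,k\}$ and, given $j$, the $\zeta_\ell$ are independent signs with means $\theta_j2^{-\ell}/8$. For $|z|\le a$, set
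\[
\phi_z(t):=(|t|-a)_++z\,\tau(t),\qquad\tau(t):=\max\{-1,\min\{1,t/a\}\} .
\]
The successive slopes of $\phi_z$ are $-1$, $z/a$, and $1$, so it is convex and $1$-Lipschitz. Define
\[
f(\xi,x):=\phi_Z(x_j),\quad f^\delta(\xi,x):=\phi_{Z^\delta}(x_j),\quad
Z:=\sum_\ell w_\ell\zeta_\ell,\quad Z^\delta:=\sum_{\ell\ge\ell(\delta)}w_\ell\zeta_\ell .
\]
By \eqref{eq:w}, this is an instance. Its expectation function is $F(x)=k^{-1}\sum_j\phi_{\theta_j\bar z}(x_j)$, whose minimum $-\bar z$ is attained at a vertex of the cube. Given the output $\hat x$ of a method, set $\hat\theta_j:=1$ if $\hat x_j<0$ and $\hat\theta_j:=-1$ otherwise. Then
\begin{equation}\label{eq:hamming}
F(\hat x)-\inf_XF\ge\frac{\bar z}{k}\,\#\{j:\hat\theta_j\ne\theta_j\}.
\end{equation}

Let a query with tolerance $\delta$ disclose the index $j$ of the scenario and its signs $\zeta_\ell$, $\ell\ge\ell(\delta)$. These determine the returned function. Denote by $\PP_\theta$ the law of the record of all random choices, queries, and disclosures, and by $\theta^j$ the vector $\theta$ with its $j$th sign reversed. The relative entropy between signs with means $b$ and $-b$ is $b\log\frac{1+b}{1-b}\le3b^2$ for $0\le b\le1/8$. Signs that have been disclosed before add nothing. By the chain rule, a query therefore contributes to $\KL(\PP_\theta,\PP_{\theta^j})$ only if its scenario has index $j$, and then at most
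\[
\frac3{64}\sum_{\ell\ge\ell(\delta)}4^{-\ell}\le\frac{4^{-\ell(\delta)}}{16}\le\frac{\beta(\delta)^2}{4}\le\frac{kc(\delta)}{4B}.
\]
Summing over the queries, we obtain $\sum_j\KL(\PP_\theta,\PP_{\theta^j})\le k/4$ for every $\theta$. By Pinsker's and Jensen's inequalities, the average over $j$ of $\sup_A|\PP_\theta(A)-\PP_{\theta^j}(A)|$ is at most $\sqrt{1/8}<1/2$. Pairing $\theta$ with $\theta^j$, we see that the average over $\theta$ and $j$ of $\PP_\theta(\hat\theta_j\ne\theta_j)$ is at least $1/4$. Now \eqref{eq:w} and \eqref{eq:hamming} give the conclusion.
\end{proof}

Consider a method that uses a single tolerance $\delta$, fixed in advance. It is also a method for the cost function equal to $c(\delta)$ on $[\delta,+\infty)$ and to $+\infty$ elsewhere. If $X$ contains a segment of length $2a$, then Theorem~\ref{th:lower} with $k=1$ bounds its worst-case error from below by
\begin{equation}\label{eq:single}
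\tfrac1{32}\min\Big\{a,\max\big\{\delta,\ a\sqrt{c(\delta)/B}\big\}\Big\}.
\end{equation}
For power costs, such a method needs a budget of order at least $\eps^{-2-\gamma}$ to reach a small accuracy $\eps$.

We now turn to the upper bound. An approximation with error $\delta$ determines a tangent only up to an error of order $\delta$, which is too large when $\delta$ exceeds the target accuracy. The next lemma replaces the tangent by the sum of an affine function, which is known from the approximation, and a function of size $O(\delta)$, which can be refined by multilevel sampling. The replacement incurs no error. Splitting a convex function into a tangent and a truncated remainder is an idea used in \cite{CLY} for exact integrands. The point here is that one affine function serves all compatible convex functions.

\begin{lemma}\label{lm:minorant}{\rm(common affine minorant)}
Let $\mu$ be a probability on a finite set $Z\subset X$ with barycenter $\bar x$, let $h:Z\to\R$, and let $\delta>0$. There is an affine function $a$, with slope of norm at most one, such that every convex $1$-Lipschitz $\phi:X\to\R$ with $|\phi-h|\le\delta$ on $Z$ satisfies
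\[
a\le\phi\ \text{ on }Z\qquad\text{and}\qquad\phi(\bar x)\le\E^\mu\big[\min\{\phi,\,a+4\delta\}\big].
\]
\end{lemma}
\begin{proof}
Among the affine functions with slope of norm at most one, let $a$ minimize
\[
\E^\mu\big[(h-a-3\delta)_+\big]\quad\text{subject to}\quad a\le h-\delta\ \text{ on }Z .
\]
A minimizer exists: the slope may be restricted to a finite-dimensional subspace containing $Z$, and for each slope the largest feasible intercept is optimal. For $\phi$ as in the statement, $a\le h-\delta\le\phi$ on $Z$. Let $t$ be a tangent of $\phi$ at $\bar x$. Then $t-2\delta$ is feasible, and hence
\[
\begin{aligned}
\E^\mu\big[(\phi-a-4\delta)_+\big]&\le\E^\mu\big[(h-a-3\delta)_+\big]\le\E^\mu\big[(h-t-\delta)_+\big]\\
&\le\E^\mu[\phi-t]=\E^\mu[\phi]-\phi(\bar x).
\end{aligned}
\]
It remains to note that $\min\{\phi,a+4\delta\}=\phi-(\phi-a-4\delta)_+$.
\end{proof}

When the points vary in a fixed finite-dimensional subspace, $a$ can be selected as a measurable function of the points, the weights, and the values of $h$; see \cite[Theorem~14.37]{VaAn}. We always use such a selection.

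The method below takes a probability on decisions as its variable, much as the mollifier problem in \cite[Section~4.2]{FKR} does. It updates this probability by mirror descent \cite{NY}, selects levels at random as in \cite{RheeGlynn}, and uses nested partitions as in the chaining algorithms of online learning \cite{GG}. Its divergence controls both the probabilities and the barycenters of the cells.

Let $Y\subset X$ be finite. A {\em chain} is a sequence $\A_0=\{Y\},\A_1,\dots,\A_J$ of partitions of $Y$, $J\ge1$, each refining its predecessor, with $\A_J$ consisting of singletons. For probabilities $\nu$ and $\mu$ on $Y$, set
\[
\KL_j(\nu,\mu):=\sum_{A\in\A_j}\nu(A)\log\frac{\nu(A)}{\mu(A)} .
\]

\begin{theorem}\label{th:upper}{\rm(upper bound along a chain)}
Given a chain, let $\rho_j,\delta_j,H_j,B_j$, $j=1,\dots,J$, be positive numbers such that $c(\delta_j)<+\infty$ and the cells of $\A_{j-1}$ have diameter at most $\rho_j$. There is a method with budget $B_1+\dots+B_J$ that has the following property. It starts from a probability $\mu_1$ with full support on $Y$, which may be random but is independent of the scenarios and random choices of the method. For every instance and every nonrandom probability $\pi$ on $Y$ with $\E[\KL_j(\pi,\mu_1)]\le H_j$, $j=1,\dots,J$, its output satisfies
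\begin{equation}\label{eq:upper}
\E\big[F(\hat x)\big]\le\E^\pi[F]+\sum_{j=1}^J\Big(3\rho_j\sqrt{c(\delta_j)/B_j}+64\,I(H_j,\delta_j,B_j)\Big).
\end{equation}
\end{theorem}
\begin{proof}
Let $I_j$, $\delta_{j\ell}=2^{-\ell}\delta_j$, $M_j$, and $n_{j\ell}$ be given by Lemma~\ref{lm:alloc} for $(H_j,\delta_j,B_j)$, and set
\[
n_j:=\frac{B_j}{2c(\delta_j)},\qquad\lambda_j:=\frac1{\rho_j\sqrt{n_j}},\qquad\alpha_j:=\frac{28I_j}{H_j}.
\]
For a probability $\mu$ on $Y$, let $m_j^\mu(y)$ be the $\mu$-barycenter of the cell of $\A_j$ containing $y$, whenever this cell has positive mass. Thus $m_0^\mu$ is the barycenter of $\mu$, and $m_J^\mu(y)=y$.

{\em Step 1: linearization.} Fix a scenario $\xi$ and a probability $\mu$ with full support. Write $m_j=m_j^\mu$, and let $\Pi_j$ denote conditional expectation under $\mu$ given $\A_j$. For each $A\in\A_{j-1}$, apply Lemma~\ref{lm:minorant} with tolerance $\delta_j$ to $h=f^{\delta_j}(\xi,\cdot)$ and to the law of $m_j$ under $\mu(\cdot\,|A)$. The barycenter of this law is the value of $m_{j-1}$ on $A$. For $y\in A$, denote the resulting affine function by $a_{j,y}$ and its slope by $g_j(y)$. With $\chi_j(r):=\min\{r_+,4\delta_j\}$, define functions on $Y$ by
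\[
u_j:=\langle g_j,m_j-m_{j-1}\rangle,\qquad
b_j(y):=\chi_j\big(f(\xi,m_j(y))-a_{j,y}(m_j(y))\big).
\]
Lemma~\ref{lm:minorant} gives
\[
\begin{aligned}
f(\xi,m_j(y))&\ge a_{j,y}(m_j(y))+b_j(y),\\
f(\xi,m_{j-1}(y))&\le a_{j,y}(m_{j-1}(y))+\Pi_{j-1}b_j(y).
\end{aligned}
\]
Subtracting, we obtain
\begin{equation}\label{eq:link}
f(\xi,m_{j-1})-f(\xi,m_j)\le-u_j-(b_j-\Pi_{j-1}b_j)\quad\text{on }Y.
\end{equation}

Define $b_{j\ell}$ like $b_j$, with the same affine functions but with $f^{\delta_{j\ell}}$ in place of $f$. Set $b_{j,-1}:=0$ and
\[
v_{j\ell}:=(b_{j\ell}-b_{j,\ell-1})-\Pi_{j-1}(b_{j\ell}-b_{j,\ell-1}),\qquad0\le\ell<M_j .
\]
The function $\chi_j$ is $1$-Lipschitz with values in $[0,4\delta_j]$. Hence $|b_{j\ell}-b_{j,\ell-1}|\le4\delta_{j\ell}$ and $|b_j-b_{j,M_j-1}|\le4\delta_{j,M_j}\le4I_j$. In particular,
\begin{equation}\label{eq:v}
v_{j\ell}\text{ is constant on the cells of }\A_j,\qquad\E^\mu[v_{j\ell}]=0,\qquad|v_{j\ell}|\le8\delta_{j\ell}.
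\end{equation}
Summing \eqref{eq:link} over $j$ yields, for each $y\in Y$,
\begin{equation}\label{eq:chain}
f(\xi,m_0)-f(\xi,y)\le-\sum_{j=1}^J\Big(u_j(y)+\sum_{\ell<M_j}v_{j\ell}(y)\Big)+8\sum_{j=1}^JI_j .
\end{equation}
The function $u_j$ is computed from one query, at cost $c(\delta_j)$. The function $v_{j\ell}$ is computed from at most three queries to the same scenario, at total cost at most $3c(\delta_{j\ell})$.

{\em Step 2: the method.} For a probability $\nu$ on $Y$ and $\mu$ with full support, set
\[
V_j(\nu,\mu):=\tfrac12\E^\nu\big[\|m_{j-1}^\nu-m_{j-1}^\mu\|^2+\|m_j^\nu-m_j^\mu\|^2\big],\qquad
D:=\sum_{j=1}^J\big(\alpha_j\KL_j+\lambda_jV_j\big).
\]
Barycenters of a cell lie in its convex hull, so $V_j\le\rho_j^2$. The function
\[
Q_j(\nu):=\sum_{A\in\A_j}\frac{\|\sum_{y\in A}\nu(y)y\|^2}{2\nu(A)}\qquad(\text{with }0/0:=0)
\]
is convex and continuous on the simplex, and its partial derivatives at $\mu$ are $\langle m_j^\mu(y),y\rangle-\frac12\|m_j^\mu(y)\|^2$. It follows that
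\[
Q_j(\nu)-Q_j(\mu)-\langle\nabla Q_j(\mu),\nu-\mu\rangle=\tfrac12\E^\nu\big[\|m_j^\nu-m_j^\mu\|^2\big].
\]
Thus $D$ is the Bregman divergence of the convex function
\[
\Psi(\nu):=\sum_{j=1}^J\Big(\alpha_j\sum_{A\in\A_j}\nu(A)\log\nu(A)+\lambda_j\big(Q_{j-1}(\nu)+Q_j(\nu)\big)\Big).
\]

Choose an integer $N\ge\sum_j(n_j+\sum_{\ell<M_j}n_{j\ell})$. In round $t=1,\dots,N$, take a fresh scenario and, with $\mu=\mu_t$ in Step 1, select independently one of the functions
\[
w_t:=\begin{cases}
u_j/n_j&\text{with probability }n_j/N,\quad1\le j\le J,\\
v_{j\ell}/n_{j\ell}&\text{with probability }n_{j\ell}/N,\quad1\le j\le J,\ 0\le\ell<M_j,\\
0&\text{with the remaining probability.}
\end{cases}
\]
Only the queries needed for the selected function are made. By \eqref{eq:alloc}, the expected total cost is at most $\sum_j(B_j/2+3B_j/6)=\sum_jB_j$.

Let $\mu_{t+1}$ minimize $\E^\nu[w_t]+D(\nu,\mu_t)$ over probabilities $\nu$ on $Y$. The minimizer is unique and has full support. Indeed, the term $\alpha_J\sum_y\nu(y)\log\nu(y)$ is strictly convex and has derivative $-\infty$ from the boundary toward the interior, while the other terms are convex and finite. The output is $\hat x:=N^{-1}\sum_{t=1}^Nx_t$, where $x_t$ is the barycenter of $\mu_t$.

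{\em Step 3: one round.} By optimality, $w_t+\nabla\Psi(\mu_{t+1})-\nabla\Psi(\mu_t)$ is constant on $Y$. Pairing it with $\pi-\mu_{t+1}$ gives
\begin{equation}\label{eq:three}
-\E^\pi[w_t]=D(\pi,\mu_t)-D(\pi,\mu_{t+1})+r_t,\qquad r_t:=-\E^{\mu_{t+1}}[w_t]-D(\mu_{t+1},\mu_t).
\end{equation}
To bound $r_t$, write $\mu=\mu_t$ and $\nu=\mu_{t+1}$. Since $g_j$ is constant on the cells of $\A_{j-1}$, one has $\E^\nu[\langle g_j,m_j^\nu-m_{j-1}^\nu\rangle]=0$. Together with $\|g_j\|\le1$, this implies that
\[
\big|\E^\nu[u_j]\big|=\Big|\E^\nu\big[\langle g_j,m_j^\mu-m_j^\nu\rangle+\langle g_j,m_{j-1}^\nu-m_{j-1}^\mu\rangle\big]\Big|\le2\sqrt{V_j(\nu,\mu)} .
\]
By \eqref{eq:v} and \eqref{eq:pinsker}, $|\E^\nu[v_{j\ell}]|\le8\delta_{j\ell}\sqrt{2\KL_j(\nu,\mu)}$. Using the inequality $b\sqrt z-\lambda z\le b^2/(4\lambda)$, we obtain
\begin{equation}\label{eq:r}
r_t\le\frac1{\lambda_jn_j^2}\ \text{ if }u_j\text{ is selected},\qquad
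r_t\le\frac{32\delta_{j\ell}^2}{\alpha_jn_{j\ell}^2}\ \text{ if }v_{j\ell}\text{ is selected},
\end{equation}
and $r_t\le0$ in the remaining case.

{\em Step 4: summation.} Given the past, the conditional expectation of $Nw_t$ is the mean of $\sum_j(u_j+\sum_\ell v_{j\ell})$ over the fresh scenario. Taking expectations in \eqref{eq:chain} and integrating with respect to $\pi$, we find that
\[
\E\big[F(x_t)\big]-\E^\pi[F]\le-N\,\E\big[\E^\pi[w_t]\big]+8\sum_jI_j .
\]
We average over $t$ and use the convexity of $F$, \eqref{eq:three}, \eqref{eq:r}, and $D\ge0$. This gives
\[
\E\big[F(\hat x)\big]-\E^\pi[F]\le\sum_{j=1}^J\Big(\lambda_j\rho_j^2+\frac1{\lambda_jn_j}+\alpha_jH_j+\frac{32}{\alpha_j}\sum_{\ell<M_j}\frac{\delta_{j\ell}^2}{n_{j\ell}}+8I_j\Big).
\]
The first two terms add up to $2\rho_j/\sqrt{n_j}\le3\rho_j\sqrt{c(\delta_j)/B_j}$. By \eqref{eq:alloc}, the last three add up to at most $(28+768/28+8)I_j\le64I_j$.
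\end{proof}

On a $d$-dimensional unit ball, the uniform probability on an $\eps$-net gives $H_1$ of order $d\log(1/\eps)$. A starting probability built from data removes the logarithm.

\begin{lemma}\label{lm:start}{\rm(starting probability)}
Let $X$ be a closed ball of radius $R$ in $\R^d$, and let $c(\delta)\le B$. With queries of expected total cost at most $2B$, one can construct a random probability $\hat\pi$ with a positive density on $X$ that has the following property. For every instance, there is a nonrandom probability $\pi$ on $X$ such that
\[
\E^\pi[F]\le\inf_XF+3R\sqrt{c(\delta)/B}+54\,I(d,\delta,B)\qquad\text{and}\qquad\E\big[\KL(\pi,\hat\pi)\big]\le3d .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ball}]
Let $a_k:=R/\sqrt k$. For each integer $k\le d$, the ball contains a $k$-cube of half-width $a_k$, so Theorem~\ref{th:lower} gives the lower bound. Since $\mathcal I(B/3)\le\sqrt3\,\mathcal I(B)$, the upper bound follows once we show that $\err(X,3B)\le175\,\mathcal I(B)$. There are two cases.

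(a) Suppose that $d<+\infty$ and $d\,c(a_d)\le B$. Set $\delta:=a_d$ and $I:=I(d,\delta,B)\le\mathcal I(B)$. By \eqref{eq:I}, $R\sqrt{c(\delta)/B}\le I$. Take $\hat\pi$ and $\pi$ from Lemma~\ref{lm:start}, so that $\E^\pi[F]\le\inf_XF+57I$. Choose a finite $I$-net $Y\subset X$, and replace both probabilities by their images under a Borel nearest-point map onto $Y$. The image of $\hat\pi$ has full support, the relative entropy does not increase, and $\E^\pi[F]$ increases by at most $I$. Apply Theorem~\ref{th:upper} on fresh scenarios, with $J=1$, $\rho_1=2R$, $\delta_1=\delta$, $H_1=3d$, and $B_1=B$. The total budget is $3B$, and the error is at most $(58+6+64\sqrt3)I\le175I$.

(b) Otherwise, let $k\le d$ be the least integer with $kc(a_k)>B$. It exists also for $d=+\infty$ because $c\ge1$. By \eqref{eq:I}, $\mathcal I(B)\ge a_k$. If $k=1$, then the center of the ball has error at most $R=a_1$. If $k>1$, set $n:=k-1$ and $\delta:=a_n$, so that $nc(\delta)\le B$. Starting from the center $x_1$, let $g_t$ be the vector of least norm such that
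\[
f^\delta(\xi_t,x)\ge f^\delta(\xi_t,x_t)+\langle g_t,x-x_t\rangle-2\delta\quad\text{for all }x\in X,
\]
and let $x_{t+1}$ be the projection of $x_t-Rg_t/\sqrt n$ onto $X$. The slope of a tangent of $f(\xi_t,\cdot)$ at $x_t$ satisfies these inequalities, so $\|g_t\|\le1$. Moreover, $f(\xi_t,x_t)-f(\xi_t,x)\le\langle g_t,x_t-x\rangle+4\delta$. Telescoping $\|x_t-x\|^2$ gives $\sum_{t\le n}\langle g_t,x_t-x\rangle\le R\sqrt n$. Hence the average of $x_1,\dots,x_n$ has expected error at most $5a_n\le5\sqrt2\,a_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compact}]
Set $\sigma:=s+1/2$, so that $p=\gamma+1/\sigma$. The constant $C$ may change from line to line.

(a) Let $\eps:=B^{-1/\max\{2,p\}}$ and $\delta_j:=2^{-j\sigma}$, and let $J\ge1$ be the least integer with $\delta_J\le\eps$. Choose a finite $\eps$-net $Y\subset X$. For $1\le j<J$, let $\A_j$ be the common refinement of $\A_{j-1}$ and a partition of $Y$ into at most $\exp(2^j)$ sets of diameter at most $K2^{-js}$. Let $\A_J$ consist of singletons. We can take $\rho_j=K2^{-(j-1)s}$.

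Let $\mu_1$ divide the mass of each cell equally among its subcells in the next partition, and let $\pi$ be the point mass at a minimizer of $F$ over $Y$. We can take $H_j=2^{j+1}$ for $j<J$, and $H_J=1+\max_y\log(1/\mu_1(y))$. For the last index, we use only $I(H_J,\delta_J,B_J)\le\delta_J$.

Set $z_j:=2^jc(\delta_j)/B_j=\delta_j^{-p}/B_j$. Then $\rho_j\sqrt{c(\delta_j)/B_j}=2^sK\delta_jz_j^{1/2}$. If $0<q\le1/2$ and $q\gamma<1$, then the inequality $\min\{1,\sqrt z\}\le z^q$ gives $I(2^{j+1},\delta_j,B_j)\le2^q(1-q\gamma)^{-1}\delta_jz_j^q$. For such a $q$ and any positive $B_j$ with sum $B$, Theorem~\ref{th:upper} yields
\begin{equation}\label{eq:sum}
\err(X,B)\le C\eps+C\sum_{j=1}^J\delta_j\big(z_j^{1/2}+z_j^q\big).
\end{equation}

If $p\le2$, then $\gamma<2$, and we take $q=1/2$ and $B_j$ proportional to $\delta_j^{(2-p)/3}$. The sum in \eqref{eq:sum} equals $2B^{-1/2}\big(\sum_j\delta_j^{(2-p)/3}\big)^{3/2}$. The inner sum is at most $C$ if $p<2$, and it equals $J\le C\log B$ if $p=2$.

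If $p>2$, choose $q$ with $1/p<q<\min\{1/2,1/\gamma\}$ and then $\tau>0$ with $q(p-\tau)>1$. Take $B_j$ proportional to $(\delta_J/\delta_j)^\tau$. Since $\delta_J^{-p}\le CB$, one has $z_j\le C(\delta_J/\delta_j)^{p-\tau}$. The sum in \eqref{eq:sum} is then at most
\[
C\delta_J\sum_{j=1}^J(\delta_J/\delta_j)^{q(p-\tau)-1}\le C\eps .
\]

(b) Theorem~\ref{th:lower} with $k=1$ gives $\err(X,B)\ge B^{-1/2}/(32K)$. Next, take $k=\lceil B^{1/(\sigma p)}\rceil$ and $a=K^{-1}k^{-\sigma}$. Then $kc(a)\ge k^{\sigma p}\ge B$, and \eqref{eq:I} gives $I(k,a,B)=a\ge K^{-1}2^{-\sigma}B^{-1/p}$. Theorem~\ref{th:lower} completes the proof.
\end{proof}

\section{Applications}

We apply the results to sieves, to surrogate models, and to PDE-constrained optimization. The first and the last are among the settings for which \cite{FKR} establishes epi-convergence.

\subsection{Sieves and Estimation of the Expectation Function}

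For $s>0$, consider the ellipsoid
\begin{equation}\label{eq:ell}
X=\Big\{x\in\ell^2:\ \sum_{j\ge1}j^{2s}x_j^2\le1\Big\},
\end{equation}
the standard model of a smoothness class, and let $c(\delta)=\max\{1,\delta^{-\gamma}\}$. This set contains a $k$-dimensional ball of radius $k^{-s}$, and hence a $k$-cube of half-width $k^{-s-1/2}$. It satisfies the covering assumption of Theorem~\ref{th:compact} by the classical entropy bounds for diagonal operators \cite[Section~1.3]{CS}. Consequently, if $p=\gamma+2/(2s+1)\ne2$, then the least budget for accuracy $\eps$ is of order $\eps^{-\max\{2,p\}}$.

A customary way to justify an approximating problem, with or without a sieve, is to bound its distance from $F$. The next result shows what this costs. It adapts a construction of \cite{Feldman}. By \eqref{eq:epi}, it applies also to the Hausdorff distance between epigraphs.

\begin{proposition}\label{prop:uniform}{\rm(cost of estimating the expectation function)}
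Let $c$ be any cost function, and suppose that $X$ contains a $k$-dimensional ball of radius $r$, where $k\ge32(1+B/c(r/2))$. For every estimator $\hat F$ of $F$ based on queries with budget $B$, there is an instance on which $\sup_X|\hat F-F|\ge r/8$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
We may assume that the ball is centered at the origin. Hoeffding's inequality for random sign vectors provides a set $V$ of at least $\exp(k/16)$ unit vectors in its span with pairwise inner products at most $1/2$. A scenario is a subset $\xi\subset V$. Set
\[
f_0(x):=(\|x\|-r)_+,\qquad f(\xi,x):=\max\Big\{f_0(x),\ \max_{v\in\xi}\,\langle v,x\rangle-r/2\Big\},
\]
with $\max\emptyset=-\infty$. Since $f_0\le f\le f_0+r/2$, we can take $f^\delta=f_0$ for $\delta\ge r/2$ and $f^\delta=f$ otherwise.

Under $P_0$, the vectors of $V$ belong to $\xi$ independently with probability $1/2$. For $v\in V$, let $P_v$ be $P_0$ conditioned on $v\notin\xi$. Under $P_v$, one has $F(rv)=0$ and $F(rv')=r/4$ for all other $v'\in V$. An error below $r/8$ thus identifies $v$.

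Let $\PP_0$ and $\PP_v$ be the corresponding laws of the record of random choices, queries, and answers. Only queries with $\delta<r/2$ contribute to $\KL(\PP_v,\PP_0)$, each by at most $\log2$. Hence $\KL(\PP_v,\PP_0)\le B\log2/c(r/2)$. By Fano's inequality \cite{Tsybakov}, the probability of identifying $v$, averaged over $V$, is at most $(1+B/c(r/2))\log2/\log|V|<1/2$.
\end{proof}

For \eqref{eq:ell} with power costs and $B\ge1$, we can take $k=\lceil64B^{1/(1+s\gamma)}\rceil$ and $r=k^{-s}$. Estimating $F$ to accuracy $\eps$ therefore needs a budget of order at least $\eps^{-\gamma-1/s}$. Whenever $\gamma+1/s>2$, minimizing $F$ is cheaper than estimating it by a power of $\eps$.

\subsection{Surrogate Integrands}

Suppose that the exact integrand costs $\bar c\ge1$ per scenario, while a surrogate with uniform error at most $\Delta$ costs one. Thus $c(\delta)=\bar c$ for $\delta<\Delta$, and $c(\delta)=1$ otherwise.

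\begin{proposition}\label{prop:two}{\rm(value of a surrogate)}
In the setting of this subsection, let $X$ be a ball of radius $R$ in $\R^d$, and let $B\ge\bar cd$. Up to absolute constants, $\err(X,B)$ equals
\[
B^{-1/2}\big(R+\sqrt{\bar c}\,\min\{R,\Delta\sqrt d\}\big).
\]
\end{proposition}
\begin{proof}
For $k\le d$, one has $\sqrt B\,I(k,R/\sqrt k,B)=R+(\sqrt{\bar c}-1)\min\{R,\Delta\sqrt k\}$. Now apply Theorem~\ref{th:ball}.
\end{proof}

Without the surrogate, the minimax error is of order $R\sqrt{\bar c/B}$. The surrogate can thus improve the order of the worst-case error only if $\Delta$ is small relative to $R/\sqrt d$.

\subsection{PDE-constrained Optimization}

Let $D\subset\R^m$ be a bounded Lipschitz domain. Equip $H_0^1(D)$ with the norm $\|\nabla u\|_{L^2}$, and let $\X=H^{-1}(D)$ be its dual. Given a bounded measurable coefficient $\kappa:\Xi\times D\to[1,+\infty)$, let $S(\xi,x)\in H_0^1(D)$ be the weak solution $u$ of
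\[
-{\rm div}\big(\kappa(\xi,\cdot)\nabla u\big)=x .
\]
The control $x$ belongs to a nonempty closed convex subset $X$ of the unit ball of $L^2(D)$. The integrand is $f(\xi,x)=g(S(\xi,x))$, where $g:H_0^1(D)\to\R$ is convex and $1$-Lipschitz but need not be differentiable. Suppose that, for each $\xi$ and $\delta$, a solver provides a continuous map $S^\delta(\xi,\cdot):X\to H_0^1(D)$, measurably in $(\delta,\xi)$, with uniform error at most $\delta$ and cost $\max\{1,\delta^{-\gamma}\}$.

\begin{proposition}\label{prop:pde}{\rm(PDE-constrained optimization)}
In the setting of this subsection, suppose that $p=\gamma+2m/(m+2)\ne2$. For each $\eps\in(0,1)$, a control with expected optimality gap at most $\eps$ can be obtained with budget $O(\eps^{-\max\{2,p\}})$.
\end{proposition}
\begin{proof}
The map $S(\xi,\cdot)$ is linear with norm at most one, so $f$ and $f^\delta=g\circ S^\delta$ form an instance. The set $X$ is weakly compact in $L^2(D)$ and hence closed in $\X$. As a subset of $\X$, the unit ball of $L^2(D)$ is an ellipsoid whose semi-axes are the inverse square roots of the Dirichlet eigenvalues of $D$. By Weyl's law, they are of order $j^{-1/m}$. Theorem~\ref{th:compact}(a) thus applies with $s=1/m$.
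\end{proof}

For example, suppose that $\gamma=m$, which corresponds to a first-order discretization with cost proportional to the number of unknowns. For $m=1,2,3$, the exponents are $2$, $3$, and $21/5$, compared with $3$, $4$, and $5$ for the standard single-tolerance bound. Proposition~\ref{prop:pde} is only an upper bound: the instances in Theorem~\ref{th:lower} need not arise from a differential equation.

\appendix

\section{Proof of Lemma~\ref{lm:start}}\label{app}

The probability $\hat\pi$ is a Gibbs measure for a multilevel estimate of $F$. Step 2 below is a standard estimate for log-concave densities; cp.\ \cite{KV}. Step 3 is a stability argument of the kind used for regularized Gibbs measures in \cite{GLL}. It relies on the following form of the Brascamp-Lieb inequality \cite{BL}. If a probability on a convex body in $\R^d$ has density proportional to $e^{-U}$, and $U-\kappa\|\cdot\|^2/2$ is convex with $\kappa>0$, then every $1$-Lipschitz function has variance at most $1/\kappa$.

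\begin{proof}[Proof of Lemma~\ref{lm:start}]
We may assume that the ball is centered at the origin. Let $I$, $\delta_\ell$, $M$, and $n_\ell$ be given by Lemma~\ref{lm:alloc} for $(d,\delta,B)$, and set
\[
n:=\lfloor B/c(\delta)\rfloor\ge\frac{B}{2c(\delta)},\qquad T:=\frac1d\Big(\frac R{\sqrt n}+36I\Big).
\]
For a continuous $G:X\to\R$, let $Z(G)$ be the integral over $X$ of
\[
\exp\big(-G(x)/T-d\|x\|^2/(2R^2)\big),
\]
and let $\pi_G$ be the probability with density proportional to this function.

{\em Step 1: construction.} Take scenarios $\xi_1,\dots,\xi_n$. For $1\le\ell<M$, draw a Poisson variable $N_\ell$ with mean $n_\ell$ and indices $i(\ell,r)$, $r\in\N$, uniform on $\{1,\dots,n\}$, all independently. Define
\[
\hat F:=\frac1n\sum_{i=1}^nf^\delta(\xi_i,\cdot)+\sum_{1\le\ell<M}\frac1{n_\ell}\sum_{r=1}^{N_\ell}\big(f^{\delta_\ell}-f^{\delta_{\ell-1}}\big)(\xi_{i(\ell,r)},\cdot).
\]
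By \eqref{eq:alloc}, the expected cost is at most $B+B/3$. We set $\hat\pi:=\pi_{\hat F}$ and $\pi:=\pi_F$.

Let $F_n:=n^{-1}\sum_{i\le n}f(\xi_i,\cdot)$, and let $\E_n$ denote conditional expectation given $\xi_1,\dots,\xi_n$. The levels telescope, so $\E_n[\hat F]$ is the sample average of $f^{\delta'}$, where $\delta':=\delta_{\max\{M-1,0\}}\le2I$. Hence
\begin{equation}\label{eq:bias}
\big|\E_n[\hat F]-F_n\big|\le2I\quad\text{on }X.
\end{equation}

{\em Step 2: the value of $\pi$.} Let $U(x):=F(x)/T+d\|x\|^2/(2R^2)$ attain its minimum $U^*$ over $X$ at $x^*$. For $\lambda\ge1$, the substitution $x=x^*+(z-x^*)/\lambda$ and convexity give
\[
\int_Xe^{-\lambda(U(x)-U^*)}\,dx\ge\lambda^{-d}\int_Xe^{-(U(z)-U^*)}\,dz .
\]
Equality holds at $\lambda=1$, and a comparison of the right derivatives yields $\E^\pi[U]\le U^*+d$. Therefore,
\[
\E^\pi[F]\le\inf_XF+\tfrac32dT\le\inf_XF+3R\sqrt{c(\delta)/B}+54I .
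\]

{\em Step 3: from $F$ to $F_n$.} By Jensen's inequality,
\[
\log Z(F_n)-\log Z(F)\le T^{-1}\,\E^{\pi_{F_n}}[F-F_n].
\]
Let $\xi'$ be an additional independent scenario. Set $\phi:=f(\xi_1,\cdot)$, $\phi':=f(\xi',\cdot)$, and $G_t:=F_n+t(\phi'-\phi)/n$ for $t\in[0,1]$. The function $G_1$ has the law of $F_n$ and is independent of $\xi_1$. By this and the symmetry of $F_n$ in the scenarios,
\[
\E\big[\E^{\pi_{F_n}}[F-F_n]\big]=\E\big[\E^{\pi_{G_1}}[\phi]-\E^{\pi_{G_0}}[\phi]\big].
\]
The derivative of $\E^{\pi_{G_t}}[\phi]$ in $t$ is $-(nT)^{-1}$ times the covariance of $\phi$ and $\phi'-\phi$ under $\pi_{G_t}$. Each $G_t$ is convex, so the Brascamp-Lieb and Cauchy-Schwarz inequalities bound this covariance in absolute value by $2R^2/d$. Since $dT\ge R/\sqrt n$, we conclude that
\begin{equation}\label{eq:Zn}
\E\big[\log Z(F_n)\big]-\log Z(F)\le\frac{2R^2}{ndT^2}\le2d .
\end{equation}

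{\em Step 4: from $F_n$ to $\hat F$.} Fix $x\in X$. Each summand at level $\ell$ in $\hat F(x)/T$ has absolute value at most $3\delta_\ell/(n_\ell T)$. By \eqref{eq:alloc} and $dT\ge36I$, this is at most one. The formula for exponential moments of compound Poisson sums, together with $e^z-1-z\le z^2$ for $|z|\le1$, gives
\[
\log\E_n\Big[\exp\Big(-\frac{\hat F(x)-\E_n[\hat F(x)]}{T}\Big)\Big]\le\sum_{1\le\ell<M}\frac{9\delta_\ell^2}{n_\ell T^2}\le\frac{216I^2}{dT^2}\le\frac d6 .
\]
We integrate over $x$ and use \eqref{eq:bias} and Jensen's inequality to obtain
\begin{equation}\label{eq:Zhat}
\E_n\big[\log Z(\hat F)\big]\le\log\E_n\big[Z(\hat F)\big]\le\log Z(F_n)+\frac{2I}T+\frac d6 .
\end{equation}

Finally,
\[
\KL(\pi,\hat\pi)=T^{-1}\,\E^\pi[\hat F-F]+\log Z(\hat F)-\log Z(F).
\]
Since $\pi$ is nonrandom, \eqref{eq:bias} shows that the first term has expectation at most $2I/T$. By \eqref{eq:Zn} and \eqref{eq:Zhat}, $\E[\KL(\pi,\hat\pi)]\le4I/T+d/6+2d\le3d$.
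\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{Agarwal} A.~Agarwal, P.~L. Bartlett, P.~Ravikumar, and M.~J. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. {\em IEEE Transactions on Information Theory}, 58, 2012.

\bibitem{Baumgarten} N.~Baumgarten, P.~A. Guth, D.~Schneiderhan, and T.~Vanzan. Multilevel stochastic gradient descent for risk-averse PDE-constrained optimization. Preprint arXiv:2606.09291, 2026.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\em Journal of Functional Analysis}, 22, 1976.

\bibitem{CS} B.~Carl and I.~Stephani. {\em Entropy, Compactness and the Approximation of Operators}. Cambridge University Press, 1990.

\bibitem{CLY} D.~Carmon, R.~Livni, and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In {\em International Conference on Artificial Intelligence and Statistics}, 2024.

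\bibitem{CDMR} J.~Creutzig, S.~Dereich, T.~M\"uller-Gronbach, and K.~Ritter. Infinite-dimensional quadrature and approximation of distributions. {\em Foundations of Computational Mathematics}, 9, 2009.

\bibitem{DM} S.~Dereich and T.~M\"uller-Gronbach. General multilevel adaptations for stochastic approximation algorithms of Robbins-Monro and Polyak-Ruppert type. {\em Numerische Mathematik}, 142, 2019.

\bibitem{FKR} E.~A. Feinberg, P.~O. Kasyanov, and J.~O. Royset. Epi-convergence of expectation functions under varying measures and integrands. Preprint arXiv:2208.03805, 2022.

\bibitem{Feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In {\em Advances in Neural Information Processing Systems}, 2016.

\bibitem{Frikha} N.~Frikha. Multi-level stochastic approximation algorithms. {\em Annals of Applied Probability}, 26, 2016.

\bibitem{GG} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In {\em Conference on Learning Theory}, 2015.

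\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. {\em Operations Research}, 56, 2008.

\bibitem{GLL} S.~Gopi, Y.~T. Lee, and D.~Liu. Private convex optimization via exponential mechanism. In {\em Conference on Learning Theory}, 2022.

\bibitem{Heinrich} S.~Heinrich. Multilevel Monte Carlo methods. In {\em Large-Scale Scientific Computing}, Lecture Notes in Computer Science 2179. Springer, 2001.

\bibitem{HCH} Y.~Hu, X.~Chen, and N.~He. On the bias-variance-cost tradeoff of stochastic optimization. In {\em Advances in Neural Information Processing Systems}, 2021.

\bibitem{KV} A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization. {\em Mathematics of Operations Research}, 31, 2006.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{PaingJacot} A.~Paing and A.~Jacot. Convex optimization is free when accuracy is expensive. Preprint arXiv:2609.35418, 2026.

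\bibitem{RheeGlynn} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. {\em Operations Research}, 63, 2015.

\bibitem{VaAn} R.~T. Rockafellar and R.~J-B Wets. {\em Variational Analysis}. Springer, 1998.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Stochastic convex optimization. In {\em Conference on Learning Theory}, 2009.

\bibitem{Sinha} D.~Sinha and S.~P. Chakrabarty. Multilevel Monte Carlo in sample average approximation: Convergence, complexity and application. Preprint, 2024.

\bibitem{Tsybakov} A.~B. Tsybakov. {\em Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
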